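# The Optimal Overshoot of Switched Linear Systems with Limited Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the transient that is unavoidable when a switched linear system is stabilized from its sampled mode and $M$ symbols per output sample. We assume that every sampled mode is observable, with observability index at most $\eta$, that the average dwell time exceeds $\eta-1$ sampling periods, and that $M$ symbols suffice for stabilization. Initial states of norm $r\to0$ can then be kept within a factor $(\ln\frac1r)^{\gamma+o(1)}$ of their size if and only if $\gamma\ge\lambda/\ln M$, where $\lambda$ is the worst-case open-loop growth exponent per sample. When $\lambda>0$ and this growth is purely exponential, an integral test characterizes all attainable monotone bounds. For encoders that only report which of $M$ boxes contains the current output, $\lambda$ is replaced, as $M\to\infty$, by the growth exponent per sample at which the state is visible in the output. We give a sharp bound on the ratio of the two exponents in terms of $\eta$ and the average dwell time.

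## I. Introduction

A controller that receives finitely many symbols per sample needs time to learn even the order of magnitude of the state. Zooming quantizers [2], [3] nevertheless achieve both convergence and Lyapunov stability. Liberzon [4] extended them to switched systems whose mode is known only at sampling times, and Wakaiki and Yamamoto [1] treated output feedback in that setting. Later work has added disturbances [5] and removed the dwell-time assumption for state feedback [6].

Section V of [1] proves that for each $\varepsilon$ there is a $\delta$, independent of the switching signal, such that $|x(0)|<\delta$ keeps the state in the $\varepsilon$-ball. We ask how large $\delta$ can be made. For unstable time-invariant plants, a linear relation is impossible at a finite data rate, as shown in different settings by Martins [7] and Colonius [8]. Accordingly, the input-to-state stabilizing designs of [5], [9], [10] have nonlinear gains, and Berger and Jungers [6] note that their gain is not Lipschitz at the origin. To our knowledge, the best possible order has not been determined, even for a single mode.

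Output feedback adds a difficulty, because a small output does not imply a small state. A switch can place the state in the kernel of the output map for several samples. An encoder with memory can keep transmitting during these samples, but a quantizer of the current output, as in [1], has nothing to report.

Under the assumptions of Section II, and when the open-loop exponent $\lambda$ is positive, we obtain three levels of performance for initial states of small norm $r$.

- The strategy of [1] with $N$ levels per output, and every nonsaturating refinement of it, amplifies the state by at least a constant times $r^{-\lambda/\ln N}$.
- Quantizing the current output into the same number of boxes can reduce this to a power of $\ln(1/r)$. We find the optimal power asymptotically for large alphabets.
- Over all encoders, the optimal power is exactly $\lambda/\ln M$, for every alphabet size $M$ that permits stabilization.

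Our lower bounds quantify the finiteness argument behind [7], [8]. The constructions borrow universal coding of integers [11] and unbounded search [12]. Samples with vanishing output act as the one-sided lies of [13].

Section II gives the setting and the main results. Section III counts the samples at which the state is visible. Section IV proves the lower bounds, and Section V constructs zooming-out stages that match them. Section VI contains examples, and Section VII concludes.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for its induced norm, and $|\cdot|_\infty$ for the maximum norm. For $r>0$, let $\ell=\ell(r)=3+|\ln r|$. The letter $C$ without a subscript denotes constants independent of the initial state and the switching signal.

## II. Overshoot of Switched Systems with Limited Information

### A. Switched Systems and Information Structure

The plant is
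$$\dot x=A_\sigma x+B_\sigma u,\qquad y=C_\sigma x\in\mathbb R^{\mathsf p},\tag{1}$$
where $\sigma$ is right-continuous, piecewise constant, and takes finitely many values. Let $N_\sigma(t,s)$ count the switches in $(s,t]$, and fix a sampling period $\tau_s$. As in [1], the admissible signals form the set $\mathcal S$ defined by
$$N_\sigma(t,s)\le1\ \text{ if }t-s\le\tau_s,\qquad N_\sigma(t,s)\le N_0+\frac{t-s}{\tau_a}\ \text{ for all }t>s\ge0 .$$
This set is invariant under time shifts.

Write $x_k=x(k\tau_s)$ and $y_k=y(k\tau_s)$. A *free motion* is a nonzero solution with $u=0$ and $\sigma\in\mathcal S$, and we denote its samples by $x_k=\Phi_\sigma(k)x_0$. Along a free motion, $\ln|x|$ changes by at most $\alpha=\tau_s\max_q\|A_q\|$ per period.

*Strategies:* At time $k\tau_s$, the encoder sends one of $M\ge2$ symbols, chosen from the outputs and modes sampled so far. The controller uses the symbols and the sampled modes to select an integrable input for the next period.

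*Box strategies:* Here the symbol is the index of the cell containing $y_k$ in a partition of $\mathbb R^{\mathsf p}$ into at most $M$ boxes. A box is a product of intervals, possibly unbounded. The partition may depend only on the earlier symbols and the modes sampled so far.

A strategy is *stabilizing* if, uniformly over $\mathcal S$, the origin is Lyapunov stable and the solutions from each bounded set are uniformly bounded and converge uniformly to zero. We call $M$ *feasible* if some strategy gives uniform boundedness and uniform convergence for $|x(0)|\le1$. We call it *box-feasible* if some box strategy does so.

Under the assumptions and the average dwell-time bound of [1], the estimates in [1, Sec. IV] show that $M=N^{\mathsf p}$ is box-feasible. (Extend the outer boxes to infinity.)

The *overshoot* of a strategy and its *exponent* are
$$G(r)=\sup\Big\{\frac{|x(t)|}{r}:\ |x(0)|=r,\ \sigma\in\mathcal S,\ t\ge0\Big\},\qquad \gamma=\limsup_{r\to0}\frac{\ln G(r)}{\ln\ln(1/r)} .$$
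Let $\gamma(M)$ be the infimum of $\gamma$ over stabilizing strategies with $M$ symbols. Let $\gamma_{\rm box}(M)$ be the infimum over stabilizing box strategies.

### B. Main Results

**Assumption 2.1.** *Every pair $(C_q,e^{A_q\tau_s})$ is observable, and $\tau_a>(\eta-1)\tau_s$, where $\eta$ is the largest observability index.*

This assumption is in force throughout. It is weaker than those of [1], where $\tau_a>\eta\tau_s$. Put
$$d=\frac1\eta\Big(1-\frac{(\eta-1)\tau_s}{\tau_a}\Big)>0 .$$

The open-loop growth is measured by
$$\Gamma(k)=\sup\{\|\Phi_\sigma(i)\|:\sigma\in\mathcal S,\ 0\le i\le k\},\qquad \lambda=\lim_{k\to\infty}\frac{\ln\Gamma(k)}k\ge0 .$$
By shift invariance, $\Gamma$ is submultiplicative. Hence the limit exists and $\Gamma(k)\ge e^{\lambda k}$.

**Theorem 2.2.** *Let $M$ be feasible.*

*(a) We have $\gamma(M)=\lambda/\ln M$. More precisely, one stabilizing strategy satisfies*
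$$G(r)\le C\,\Gamma\big(\lceil\log_M(\ell\ln^2\ell)\rceil\big)\qquad(r>0).\tag{2}$$
*For every strategy, every $k$, and every $H<\Gamma(k)/2$, the set $\{r:G(r)\le H\}$ is covered by $M^k$ intervals of the form $[s,3s]$.*

*(b) Suppose that $\lambda>0$ and $\Gamma(k)\le c_0e^{\lambda k}$ for all $k$. Let $H:(0,1]\to[1,\infty)$ be nonincreasing. Some stabilizing strategy satisfies $G\le CH$ on $(0,1]$ if and only if*
$$\int_0^1H(r)^{-(\ln M)/\lambda}\,\frac{dr}r<\infty .\tag{3}$$

By (a), the overshoot can be bounded exactly when $\Gamma$ is bounded. In the situation of (b), the bound $\ell^{\lambda/\ln M}$ is unattainable, while $(\ell\ln^2\ell)^{\lambda/\ln M}$ is attainable.

Box strategies require a second exponent. Call sample $k$ of a free motion *$\varepsilon$-visible* if $|y_k|_\infty\ge\varepsilon|x_k|$. Let $\Gamma_\varepsilon(m)$ be the supremum of $|x_k|/|x_0|$ over all free motions and all $k\ge0$ such that at most $m$ of the samples $0,\dots,k-1$ are $\varepsilon$-visible. The *growth exponent per visible sample* is
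$$\lambda_{\rm v}=\inf_{\varepsilon>0}\ \inf_{m\ge1}\frac{\ln\Gamma_\varepsilon(m)}m .$$

**Theorem 2.3.** *Let $M_0$ be box-feasible. Then $\gamma_{\rm box}(M)<\infty$ for every $M\ge\max\{M_0,2\mathsf p+1\}$, and*
$$\lim_{M\to\infty}\gamma_{\rm box}(M)\ln M=\lambda_{\rm v}.\tag{4}$$
*Moreover,*
$$\lambda\le\lambda_{\rm v}\le\frac\lambda d=\frac{\eta\,\lambda}{1-(\eta-1)\tau_s/\tau_a}.\tag{5}$$
*For all $\eta\ge2$, $\tau_a>(\eta-1)\tau_s$, and $N_0\ge3$, the upper bound is attained by a single-output system with $\lambda>0$ for which large $M$ are box-feasible.*

Finally, we isolate the feature of [1] that limits its overshoot. Let $N\ge3$ be odd. A strategy is *nonsaturating with $N$ levels* if there is $\delta_0>0$ such that the following holds for each $\sigma\in\mathcal S$. Along the symbol string generated by $x(0)=0$, the input is zero, and each sample is of one of two types:

1. All initial states with $|x(0)|<\delta_0$ that have followed the string so far also produce its next symbol.
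2. The encoder reports which of $N^{\mathsf p}$ equal boxes of a hypercube contains the output. The hypercube is centered at $0$ and contains the outputs of all initial states that have followed the string so far.

In [1], the zooming-out samples are of the first type and the zooming-in samples are of the second; see [1, Secs. IV and V].

**Proposition 2.4.** *Every nonsaturating strategy with $N$ levels satisfies $G(r)\ge e^{-\lambda}(\delta_0/r)^{\lambda/\ln N}$ for $r<\delta_0$.*

## III. Visible Samples

Put $w=\lceil(N_0+1)/d\rceil$.

**Lemma 3.1.** *There is $\varepsilon_0\in(0,1)$ such that, for $\varepsilon\le\varepsilon_0$, more than $dk-N_0-1$ of any $k$ consecutive samples of a free motion are $\varepsilon$-visible. In particular, any $w$ consecutive samples include an $\varepsilon$-visible one.*

*Proof.* By observability, there is $c>0$ with $\max_{0\le i<\eta}|C_qe^{A_qi\tau_s}x|_\infty\ge c|x|$ for all $q$ and $x$. Take $\varepsilon_0\le ce^{-\alpha\eta}$. Then any $\eta$ consecutive samples with no switch between them include a visible one.

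The switches divide $k$ consecutive samples into at most $N_0+1+k\tau_s/\tau_a$ runs. A run of $h$ samples contains at least $\lfloor h/\eta\rfloor\ge(h-\eta+1)/\eta$ visible ones. Summing over the runs gives at least $dk-(N_0+1)(\eta-1)/\eta$. ∎

The quantity $\Gamma_\varepsilon(m)$ is at least $1$ and is nondecreasing in $m$ and $\varepsilon$. Cutting a motion just before its $(m+1)$-th visible sample gives
$$\Gamma_\varepsilon(m+m')\le\Gamma_\varepsilon(m)\,\Gamma_\varepsilon(m').\tag{6}$$
For $\varepsilon\le\varepsilon_0$, the infimum over $m$ in the definition of $\lambda_{\rm v}$ is therefore a limit. The definition and Lemma 3.1 also give
$$\Gamma(m)\le\Gamma_\varepsilon(m)\le\Gamma\big(\lfloor(m+N_0+1)/d\rfloor\big)\qquad(\varepsilon\le\varepsilon_0),$$
which proves (5).

## IV. Lower Bounds

### A. Arbitrary encoders

The basic observation is that one input can counteract the open-loop growth on only one scale.

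**Lemma 4.1.** *Fix a strategy, $\sigma\in\mathcal S$, a unit vector $v$, and $k\ge0$. Put $g=|\Phi_\sigma(k)v|$. Suppose that the initial states $rv$, $r\in I$, generate at most $K$ different strings of first $k$ symbols. Then $\{r\in I:G(r)\le g/2\}$ is covered by $K$ intervals $[s,3s]$.*

*Proof.* We have $x_k=r\Phi_\sigma(k)v+f$, where the forced response $f$ depends only on the string. If $G(r)\le g/2$, then $rg/2\le|f|\le3rg/2$. Thus $r\in[2|f|/(3g),\,2|f|/g]$. ∎

**Lemma 4.2.** *Let $K>1$, $\nu\ge0$, and $C\geq1$. Suppose that, for every $m\ge1$, the set $\{r\le1:G(r)\le e^{\nu m}/4\}$ is covered by at most $CK^m$ intervals $[s,3s]$. Then $\gamma\ge\nu/\ln K$.*

*Proof.* Put $L=CK^m$. The interval $[e^{-3L},e^{-L}]$ has logarithmic length $2L>L\ln3$. It therefore contains a point $r$ with $G(r)>e^{\nu m}/4$. At this point $\ln\ln(1/r)=m\ln K+O(1)$. Let $m\to\infty$. ∎

*Proof of the lower bounds in Theorem 2.2(a).* If $H<\Gamma(k)/2$, there are $\sigma$, a unit vector $v$, and $i\le k$ with $|\Phi_\sigma(i)v|\ge2H$. There are at most $M^k$ strings of length $i$, so Lemma 4.1 gives the covering. Taking $H=e^{\lambda k}/4$ in this covering and applying Lemma 4.2 yields $\gamma\ge\lambda/\ln M$. ∎

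*Proof of necessity in Theorem 2.2(b).* After multiplying $H$ by a constant, we may assume $G\le H$. Put $\beta=(\ln M)/\lambda$ and $H_j=H(e^{-j})$. By monotonicity, (3) is equivalent to $\sum_{j\ge0}H_j^{-\beta}<\infty$.

Let $k_j$ be the least integer with $e^{\lambda k_j}\ge4c_0H_j$. The sequence $k_j$ is nondecreasing, and $H_j^{-\beta}\le(4c_0e^\lambda)^\beta M^{-k_j}$.

Fix $J$. Since $e^{\lambda k}\le\Gamma(k)\le c_0e^{\lambda k}$ and $\lambda>0$, there are arbitrarily large $K$ for which some $\sigma$ and some unit vector $v$ satisfy $|\Phi_\sigma(K)v|\ge e^{\lambda K}/2$. Take such a $K\ge k_J$. By shift invariance,
$$|\Phi_\sigma(k)v|\ge\frac{|\Phi_\sigma(K)v|}{\Gamma(K-k)}\ge\frac{e^{\lambda k}}{2c_0}\qquad(k\le K).$$
In particular, $|\Phi_\sigma(k_j)v|\ge2H_j$ for $j\le J$.

Let $\pi_j$ be the string of the first $k_j$ symbols generated from $e^{-j}v$. Suppose that $i<j\le J$ and that $\pi_i$ is a prefix of $\pi_j$. The two solutions receive the same input up to time $k_i\tau_s$. Their difference at that time gives
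$$2H_i(e^{-i}-e^{-j})\le e^{-i}H_i+e^{-j}H_j .$$
Since $1-2/e>1/4$, it follows that
$$H_j\ge\tfrac14e^{j-i}H_i .\tag{7}$$

Call $j\le J$ a *root* if no $\pi_i$ with $i<j$ is a prefix of $\pi_j$. The strings of the roots are distinct and prefix-free, and every other $\pi_j$ extends the string of a smaller root. By (7) and Kraft's inequality [14],
$$\sum_{j=0}^JH_j^{-\beta}\le\Big(1+4^\beta\sum_{h\ge1}e^{-\beta h}\Big)\sum_{i\text{ root}}H_i^{-\beta}\le C\sum_{i\text{ root}}M^{-k_i}\le C .$$
The constant does not depend on $J$. ∎

**Remark 4.3.** These arguments fix one switching signal and count inputs. They remain valid if the encoder measures the whole state and the controller knows $\sigma$ in advance.

### B. Box encoders

**Lemma 4.4.** *Every box strategy with $M$ symbols satisfies $\gamma\ge\lambda_{\rm v}/(\ln M+\mathsf pw\ln3)$.*

*Proof.* Fix $m\ge1$ and put $\bar k=w(m+1)$. Over all histories, the strategy uses finitely many partitions in its first $\bar k$ samples. Choose $\rho>0$ smaller than every gap between distinct finite endpoints of their defining intervals.

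An interval of length at most $\rho$ contains at most one endpoint, which cuts it into at most three pieces. Hence a set of $|\cdot|_\infty$-diameter at most $\rho$ meets at most $3^{\mathsf p}$ boxes of any one of these partitions.

Choose $\varepsilon\le\varepsilon_0$ with $\varepsilon e^{\alpha\bar k}<\rho$. Since $\Gamma_\varepsilon(m)\ge e^{\lambda_{\rm v}m}$, there are $\sigma$, a unit vector $v$, and $k$ such that $|\Phi_\sigma(k)v|\ge e^{\lambda_{\rm v}m}/2$ and at most $m$ of the first $k$ samples of this free motion are visible. Lemma 3.1 gives $k<\bar k$.

Now consider the closed-loop solutions from $rv$, $0<r\le1$. Those that share their first $i$ symbols have the same forced response and use the same partition at sample $i$. If sample $i$ of the free motion is not visible, their outputs differ by less than $\rho$. At most $3^{\mathsf p}$ symbols can then occur.

The number of strings of length $k$ is consequently at most $M^m3^{\mathsf pw(m+1)}$. Lemmas 4.1 and 4.2 complete the proof. ∎

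### C. Nonsaturating zooming

*Proof of Proposition 2.4.* Fix $\sigma$. We claim that every initial state with $|x_0|<\delta_0N^{-k}$ generates the same first $k$ symbols as $0$.

Assume this for $k$, and let $|x_0|<\delta_0N^{-k-1}$. For a sample of the first type, the next symbol agrees by definition. For the second type, choose $t>1$ with $|tNx_0|<\delta_0N^{-k}$. The input has been zero, so the output from $tNx_0$ is $tNy_k$, and it lies in the hypercube. Thus $y_k$ is zero or is interior to the central box. This proves the claim.

It follows that $G(r)\ge\Gamma(k)\ge e^{\lambda k}$ whenever $r<\delta_0N^{-k}$. Take $k=\lceil\log_N(\delta_0/r)\rceil-1$. ∎

## V. Zooming-out Stage

Both constructions hold $u=0$ until the encoder and the controller share a bound $E\ge|x_k|$. They then start the strategy provided by feasibility, applying it to $y/E$ and multiplying its input by $E$. By linearity and shift invariance, $|x(t)|\le CE$ from then on, and $x(t)/E\to0$ uniformly. Scaling preserves the box property.

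In both constructions, $x(0)=0$ gives $u\equiv0$. The duration of the first stage and the value of $E$ are bounded when $|x(0)|$ ranges over a compact subset of $(0,\infty)$. We shall also have $G(r)\le C\ell^{C}$.

These facts make the strategy stabilizing. The last bound gives Lyapunov stability and uniform boundedness. Initial states near zero stay near zero, and the remaining states in a bounded set converge uniformly.

### A. Encoders with memory

**Lemma 5.1.** *Let $M$ be feasible, and let $k_j\ge0$, $j\in\mathbb Z$, be integers with $\sum_jM^{-k_j}<\infty$. There is a strategy under which, for $x(0)\ne0$,*
$$\sup_{t\ge0}|x(t)|\le C\,\Gamma(k_j)\,|x(0)|$$
*for some $j$ with $|x(0)|\le e^{-j}\le C|x(0)|$.*

*Proof.* The encoder first records $Y=\max_{0\le k<w}|y_k|_\infty$ while sending dummy symbols. By Lemma 3.1, there are constants $c_1,c_2>0$ with $c_1|x_0|\le Y\le c_2|x_0|$. If $Y>0$, it computes $j=\lfloor\ln(c_1/Y)\rfloor$, which satisfies the stated inequalities.

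By the converse of Kraft's inequality for countable codes [14], for some $k_*$ there is a prefix-free code with a word of length $k_j+k_*$ for each $j$ and one extra word for $Y=0$. The encoder sends the appropriate word. After the extra word, the input stays zero.

Otherwise, $E=e^{-j}\Gamma(w+k_*+k_j)$ bounds the state at all sampling times up to the end of the transmission. Since $E\le Ce^{-j}\Gamma(k_j)$, the conclusion follows. ∎

*Completion of the proof of Theorem 2.2.* For (a), take $k_j=\lceil\log_M(\ell_j\ln^2\ell_j)\rceil$ with $\ell_j=3+|j|$. The Kraft sum converges, and $|j+\ln r|\le C$. Lemma 5.1 and submultiplicativity give (2). Since $\ln\Gamma(k)=\lambda k+o(k)$, this strategy has $\gamma\le\lambda/\ln M$.

For sufficiency in (b), replace $H$ by $\min\{H,\ell^{2/\beta}\}$, which preserves monotonicity and (3). Put $k_j=\lceil\lambda^{-1}\ln H(e^{-j})\rceil$ for $j\ge0$, and keep the lengths from (a) for $j<0$. The Kraft sum again converges.

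For $j\ge0$ and $r\le e^{-j}$, we have $\Gamma(k_j)\le c_0e^\lambda H(e^{-j})\le c_0e^\lambda H(r)$. Only finitely many negative $j$ can occur when $r\le1$. Hence $G\le CH$ on $(0,1]$. ∎

### B. Box encoders

A box encoder cannot store $Y$, so it searches for $\ln|x|$ by comparing $o_k=\ln|y_k|_\infty\in[-\infty,\infty)$ with thresholds.

A set of $h$ thresholds corresponds to $h$ nested cubes centered at the origin, all open or all closed. Each surrounding shell, including the unbounded one, splits into $2\mathsf p$ boxes according to the first coordinate that leaves the inner cube and its sign. Thus $2\mathsf ph+1$ symbols suffice for these comparisons.

Fix $\delta>0$. Choose $\varepsilon\le\varepsilon_0$ and $m_0$ with $\ln\Gamma_\varepsilon(m_0)\le(\lambda_{\rm v}+\delta)m_0$. By (6),
$$\ln\Gamma_\varepsilon(m)\le(\lambda_{\rm v}+\delta)(m+m_0)\qquad(m\ge1).\tag{8}$$
Next choose $W\ge w$ so large that
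$$(\lambda_{\rm v}+\delta)m_0+\alpha w\le\delta\lfloor W/w\rfloor ,\tag{9}$$
and put $\kappa=\alpha(W+2w)+\ln(1/\varepsilon)+\ln(1+\max_q\|C_q\|)$. None of these constants depends on $M$.

Consider a stretch of free motion of at most $W+2w$ periods, and let $Z$ be the value of $\ln|x|$ at one of its sampling times. On this stretch, $\ln|x|$ stays within $\kappa$ of $Z$, and
$$o_k\le Z+\kappa\ \text{ at every sample},\qquad o_k\ge Z-\kappa\ \text{ at visible samples}.\tag{10}$$
An observation can thus be arbitrarily too low, but never much too high.

A *test* of a threshold $\theta$ holds it for $w$ samples. If all observations are below $\theta$, then $Z\le\theta+\kappa$ by Lemma 3.1. Otherwise $Z\ge\theta-\kappa$.

#### 1) Initial bracket

In round $i=1,2,\dots$, test $e^{i^2}$ and then $-e^{i^2}$. Stop when all observations of the first test are below its threshold and some observation of the second is not. At that time, $\ln|x|$ lies in a known interval of length $D_0=2(e^{i^2}+\kappa)$.

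Let $|x(0)|=r>0$. Round $i$ succeeds if $e^{i^2}>|\ln r|+2w\alpha i+\kappa$. The procedure therefore stops with $i\le\sqrt{\ln\ell}+C$. It follows that
$$\ln D_0\le\ln\ell+O(\sqrt{\ln\ell}),\tag{11}$$
and that the state grows by at most $\exp O(\sqrt{\ln\ell})$ during these rounds. If $x(0)=0$, the procedure never stops and the input remains zero.

From here we shrink the interval until its length $D$ is at most $12\kappa+1$. We then take $E$ to be the exponential of its upper endpoint, so that $|x|\le E\le e^{12\kappa+1}|x|$.

Testing the midpoint replaces $D$ by at most $D/2+3\kappa$, allowing for the motion during the test. Hence $O(\ln D_0)$ tests suffice, and $G(r)\le C\ell^C$. This uses only $2\mathsf p+1$ symbols and proves the first assertion of Theorem 2.3.

#### 2) Using almost every visible sample

For large $M$, put $b=\lfloor(M-1)/(2\mathsf pW)\rfloor\ge2$, so that $bW$ thresholds are available. We replace bisection by the following blocks.

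**Lemma 5.2.** *Suppose that $\ln|x|$ is known to lie in an interval of length $D$. In $W+w$ samples, a box encoder can produce an interval for the new value of $\ln|x|$ whose length satisfies*
$$D^+\le Db^{-m}+6\kappa ,$$
*where $m$ is the number of visible samples among the first $W$. Neither side needs to know $m$.*

*Proof.* Let $Z\in[a,a+D]$ be the initial value of $\ln|x|$. At each of the first $W$ samples, use the thresholds
$$a+iDb^{-h},\qquad 1\le i\le b,\quad1\le h\le W .$$
Replace $a$ by the largest threshold not exceeding $o_k$, if there is one, and keep $D$ fixed. Then $a$ never decreases, and (10) ensures that $a\le Z+\kappa$ throughout.

We claim that after $h$ visible samples,
$$Z-\kappa-a\le Db^{-h}.\tag{12}$$
This holds for $h=0$, and invisible samples cannot destroy it. Consider the $(h+1)$-th visible sample, and assume that $Z-\kappa-a\ge Db^{-h-1}$, since otherwise there is nothing to prove.

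By (12), one of the thresholds $a+iDb^{-h-1}$ lies in $(Z-\kappa-Db^{-h-1},\,Z-\kappa]$. By (10), the observation is at least this threshold. The update therefore establishes (12) for $h+1$.

The last $w$ samples certify the progress. Keep $a$ fixed and use the $W+1\le bW$ thresholds $a+2\kappa+Db^{-h}$, $0\le h\le W$. Let $h_*$ be the largest $h$ whose threshold is exceeded by none of these $w$ observations.

By (10) and (12), every observation is at most $a+2\kappa+Db^{-m}$, so $h_*$ exists and $h_*\ge m$. One of the $w$ samples is visible, and hence
$$a-\kappa\le Z\le a+3\kappa+Db^{-h_*}.$$
Widening this interval by $\kappa$ on each side accounts for the motion during the block. ∎

*Proof of (4).* Let $m_i$ be the count $m$ in block $i$. By Lemma 3.1, $m_i\ge\lfloor W/w\rfloor\ge1$. Since $b\ge2$, Lemma 5.2 gives
$$D_i-12\kappa\le(D_{i-1}-12\kappa)\,b^{-m_i}.$$
A further block is run only if $D_i-12\kappa>1$. The search therefore terminates, with $\sum_im_i\le\log_bD_0+W$.

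By (8) and (9), the increase of $\ln|x|$ over block $i$ is at most
$$\ln\Gamma_\varepsilon(m_i)+\alpha w\le(\lambda_{\rm v}+2\delta)m_i .$$
Inside a block, $\ln|x|$ exceeds its starting value by at most $\kappa$. Together with (11), this gives
$$\ln G(r)\le\frac{\lambda_{\rm v}+2\delta}{\ln b}\,\ln\ell+O(\sqrt{\ln\ell})\qquad(r>0).$$
Since $\ln b/\ln M\to1$, we obtain $\limsup_{M\to\infty}\gamma_{\rm box}(M)\ln M\le\lambda_{\rm v}+2\delta$. Letting $\delta\to0$ and using Lemma 4.4 proves (4). ∎

## VI. Examples

### A. A system attaining the upper bound in (5)

This example completes the proof of Theorem 2.3. Let $e_1,\dots,e_\eta$ be the standard basis of $\mathbb R^\eta$, and define
$$\Pi e_i=e_{i+1}\quad(i<\eta),\qquad\Pi e_\eta=(-1)^{\eta-1}e_1 .$$
The matrix $\Pi$ is orthogonal, and its eigenvalues are distinct and different from $-1$. Thus $\Pi=e^{S\tau_s}$ for a real skew-symmetric $S$, and the sampling is not pathological. For $\mu>0$, take the modes
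$$A_q=\mu I+S,\qquad B_q=I,\qquad C_q=e_q^\top\qquad(1\le q\le\eta).$$
Each has observability index $\eta$, and $\lambda=\mu\tau_s$.

Large $M$ are box-feasible. The modes differ only in $C_q$, which is known at each sample. By Lemma 3.1, $w$ samples with $u=0$ determine the state. If $|x_0|\le1$, quantizing them on a fine enough grid predicts the free state at time $(w+1)\tau_s$ to within $1/2$. The input cancels this prediction in the last period, and the procedure repeats at half the scale.

Put $T=\tau_a/\tau_s$. Let $k_i$ be the integer in $[iT,iT+\eta)$ with $k_i\equiv-i\pmod\eta$, and use the mode $q\equiv k_i\pmod\eta$ on $[k_i\tau_s,k_{i+1}\tau_s)$.

Each difference $k_{i+1}-k_i$ exceeds $T-\eta>-1$ and is congruent to $-1$. It is therefore at least $\eta-1$, so the dwell-time condition holds. If $(s,t]$ contains $h$ switches, then $t-s>((h-1)T-\eta)\tau_s$. Since $\eta/T<2$, this gives $h<3+(t-s)/\tau_a$. Hence the signal is admissible.

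Starting from $e_1$, the free state $x_k$ is a multiple of the basis vector with index congruent to $k+1$. In each run, the output is nonzero only at the offsets $\eta-1,2\eta-1,\dots$ from its start. The first $k_i$ samples thus include exactly $(k_i-i(\eta-1))/\eta$ nonzero outputs, a fraction tending to $d$. Since $|x_{k_i}|=e^{\lambda k_i}$, we get $\lambda_{\rm v}\ge\lambda/d$. ∎

At $\tau_a=\eta\tau_s$, the high-rate exponent of box strategies in this example is $\eta^2$ times that of general strategies. The ratio is unbounded as $\tau_a\downarrow(\eta-1)\tau_s$.

### B. A loss caused only by the switching instants

Let $N_0\ge2$ and $\tau_a\ge2\tau_s$, and take
$$A_q=\begin{bmatrix}\mu&-\omega_q\\ \omega_q&\mu\end{bmatrix},\qquad B_q=I,\qquad C_q=[1\ \ 0]\qquad(q=1,2).$$
Assume that $\mu>0$, that each $\omega_q\tau_s/\pi$ is irrational, and that $|\omega_1-\omega_2|\tau_s>\pi$. Then $\lambda=\mu\tau_s$, and we claim that
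$$\lambda_{\rm v}=\frac\lambda{1-\tau_s/\tau_a}.$$

For the lower bound, place the $i$-th switch inside the sampling interval that starts at $\lceil i\tau_a/\tau_s\rceil\tau_s$. Every such signal is admissible. As the switch moves across its interval, the phase at the next sample sweeps an angle larger than $\pi$. Each switch can therefore make one output vanish.

For the upper bound, fix $m$. By irrationality, for small $\varepsilon$ no run of at most $w(m+1)$ samples has two invisible ones. A motion of $k$ samples with at most $m$ visible ones then satisfies $k\le m+N_0+1+k\tau_s/\tau_a$. Letting $m\to\infty$ proves the claim.

The same count without switches shows that each mode alone has $\lambda_{\rm v}=\lambda$.

### C. The numerical example of [1]

The example in [1, Sec. VI] has
$$A_1=\begin{bmatrix}0&-1\\-1&-2\end{bmatrix},\qquad A_2=\begin{bmatrix}1&2\\-2&-1\end{bmatrix},$$
with $\tau_s=0.5$ and $\tau_a=5.8$. It is reported there to be stabilized with $M=N=11$.

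The matrix $A_1$ is symmetric with largest eigenvalue $\sqrt2-1$. The flow of $A_2$ preserves $x_1^2+x_1x_2+x_2^2$, so $\|e^{A_2t}\|\le\sqrt3$. Mode 2 is active on at most $(N_\sigma(t,0)+2)/2$ intervals up to time $t$. Therefore
$$(\sqrt2-1)\tau_s\le\lambda\le\Big(\sqrt2-1+\frac{\ln3}{4\tau_a}\Big)\tau_s,\qquad 0.086<\gamma(11)<0.097 .$$
For small $r$, the strategy of [1] has overshoot at least a constant times $r^{-0.086}$. With the same alphabet and the same switching signals, the overshoot can be reduced to $C(\ln\frac1r)^{0.097}$, and no strategy achieves $C(\ln\frac1r)^{0.086}$.

## VII. Concluding Remarks

Under Assumption 2.1, the optimal overshoot exponent at any feasible alphabet size is the ratio of the open-loop growth exponent to the data rate. For box quantizers of the current output at high rates, only visible samples count toward that rate. The largest resulting loss is determined by the observability index and the average dwell time.

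Unlike the strategy of [1], our constructions need to know $N_0$. We have not determined $\gamma_{\rm box}(M)$ at a fixed $M$, and the integral test is proved only when $\Gamma(k)$ is comparable to $e^{\lambda k}$ with $\lambda>0$.

## References

[1] M. Wakaiki and Y. Yamamoto, "Output feedback stabilization of switched linear systems with limited information," arXiv:1411.7439, 2014.

[2] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Automat. Control*, vol. 45, 2000.

[3] D. Liberzon, "On stabilization of linear systems with limited information," *IEEE Trans. Automat. Control*, vol. 48, 2003.

[4] D. Liberzon, "Finite data-rate feedback stabilization of switched and hybrid linear systems," *Automatica*, vol. 50, 2014.

[5] G. Yang and D. Liberzon, "Feedback stabilization of switched linear systems with unknown disturbances under data-rate constraints," *IEEE Trans. Automat. Control*, vol. 63, 2018.

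[6] G. O. Berger and R. M. Jungers, "Finite data-rate feedback stabilization of continuous-time switched linear systems with unknown switching signal," arXiv:2009.04715, 2020.

[7] N. C. Martins, "Finite gain $l_p$ stabilization requires analog control," *Systems Control Lett.*, vol. 55, 2006.

[8] F. Colonius, "Minimal bit rates and entropy for exponential stabilization," *SIAM J. Control Optim.*, vol. 50, 2012.

[9] Y. Sharon and D. Liberzon, "Input to state stabilizing controller for systems with coarse quantization," *IEEE Trans. Automat. Control*, vol. 57, 2012.

[10] M. Zamani and G. Yang, "Input-to-state stabilization of linear systems under data-rate constraints," arXiv:2603.28016, 2026.

[11] P. Elias, "Universal codeword sets and representations of the integers," *IEEE Trans. Inform. Theory*, vol. 21, 1975.

[12] J. L. Bentley and A. C.-C. Yao, "An almost optimal algorithm for unbounded searching," *Inform. Process. Lett.*, vol. 5, 1976.

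[13] R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann, and J. Spencer, "Coping with errors in binary search procedures," *J. Comput. System Sci.*, vol. 20, 1980.

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006, Sec. 5.2.
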